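\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\corank}{corank}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\g}{\mathbf g}

\title{\LARGE \bf The order of ultrasensitivity of singular networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
At a singularity, a resistive network with negative conductances responds to a small terminal current $u$ with a voltage of size $|u|^{1/\mu}$. We ask how large the order $\mu$ can be made, at the rest state, by interconnecting $N$ given negative conductances with positive linear resistors. For generic devices, meaning that their nonlinear Taylor coefficients are algebraically independent, the largest order is $N^2/2+O(N^{5/3})$. For identical copies of one generic device it is $N^2+O(N^{5/3})$. The lower bounds hold for all devices with a nonzero quadratic coefficient. If the devices are also identical and have a positive cubic coefficient, these bounds are achieved by stable networks. The upper bounds need genericity: copies of an asymmetric cubic of Nagumo type give stable networks of finite but exponentially large order.
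\end{abstract}

\section{Introduction}

Kron reduction describes a resistive network as seen from its terminals, both for linear~\cite{DB} and for monotone nonlinear edges~\cite{SBH}. Franci, Besselink, and van der Schaft~\cite{FBS} extended this description to edges with negative differential conductance. Such edges can make a network singular, and its linearized sensitivity to terminal currents is then infinite. For one negative conductance among linear resistors, they showed that the device determines the bifurcation. A quadratic nonlinearity gives a transcritical bifurcation and a cubic one gives a pitchfork. The corresponding responses to a current $u$ have size $|u|^{1/\mu}$, with $\mu=2$ and $\mu=3$.

With several devices, the resistors can be used to cancel nonlinear terms against each other, and $\mu$ becomes a design variable. This paper asks \emph{how ultrasensitive a network with $N$ given negative conductances can be}. We have not found this question in the literature. Exponents that are exponential in the system size are known for feedforward networks~\cite{GNR}, for chains of bars~\cite{TL}, and for critical points of multivariate polynomials~\cite{Shu}. They rely on one-way coupling or on exact algebraic nonlinearities. A resistive network is reciprocal, so each stage loads the stage that drives it, and its nonlinearities are prescribed. Synthesis results for nonlinear resistive circuits, such as~\cite{CC,SM}, use piecewise-linear elements and do not address degenerate equilibria. We show that for generic devices the largest order is quadratic in $N$, we find the leading constant, and we show that this constant doubles when the devices are identical.

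The results are organized as follows. Section~II collects preliminaries on the elimination of variables and on resistive couplings. Section~III defines the order of a singular network. Section~IV bounds it by $N(N+1)/2+1$ for generic devices and by $N^2+N+1$ for copies of one generic device. Section~V reaches both bounds up to $O(N^{5/3})$, for all devices with a nonzero quadratic coefficient, using neither transformers nor controlled sources. The construction prescribes Taylor coefficients of the terminal characteristic exactly. Section~VI shows that asymmetric Nagumo cubics are exceptional and allow exponential order. Section~VII applies the results to the saturating conductance of~\cite{FBS}, and Section~VIII discusses what remains open.

\section{Preliminaries on potentials and resistive couplings}

\subsection{Elimination of variables}

A \emph{potential} is a $C^\infty$ function, defined near the origin, that vanishes there together with its gradient. Let $\Phi(x,w)$ be a potential with $\Phi_{ww}(0)$ invertible, and let $\bar w(x)$ be the local solution of $\Phi_w=0$ with $\bar w(0)=0$. We write
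\[
(\Phi/w)(x)=\Phi(x,\bar w(x)).
\]
We use the following standard consequences of the implicit function theorem.

(E1) The Hessian of $\Phi/w$ is the Schur complement of that of $\Phi$. Variables can be eliminated in stages, in any order in which the pivot blocks are invertible.

(E2) Each Taylor coefficient of $\Phi/w$ is a rational function over $\Q$ of finitely many Taylor coefficients of $\Phi$. Its denominator is a power of $\det\Phi_{ww}(0)$.

(E3) The local algebras $\R[[x,w]]/(\nabla\Phi)$ and $\R[[x]]/(\nabla(\Phi/w))$ are isomorphic, because $\Phi_w$ and $w-\bar w(x)$ generate the same ideal.

Limits and error terms in a small parameter always refer to each Taylor coefficient separately. They are uniform over the compact families considered below.

\begin{lemma}\label{lem:limits}
1) Let $\Gamma(x,w)$ and $\Psi(x,w)$ be potentials. Suppose that $\Gamma_{ww}(0)$ is invertible and that $\Gamma/w=0$, with implicit solution $\bar w(x)$. Then
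\[
(\Gamma+\delta\Psi)/w=\delta\,\Psi(x,\bar w(x))+O(\delta^2).
\]
2) Let $U(t)$ be a potential with zero Hessian at the origin, and let $P\succ0$. Then, as $\rho\downarrow0$,
\begin{multline*}
\Big(U(t)+\tfrac1{2\rho}(t-\lambda)^\top P^{-1}(t-\lambda)\Big)\Big/t\\
=U(\lambda)-\tfrac\rho2\nabla U(\lambda)^\top P\,\nabla U(\lambda)+O(\rho^2).
\end{multline*}
\end{lemma}
\begin{proof}
1) The critical point in $w$ is smooth in $(x,\delta)$. At $\delta=0$ the critical value is zero, and by criticality its derivative in $\delta$ is $\Psi(x,\bar w(x))$.

2) The critical point solves $t=\lambda-\rho P\nabla U(t)$, so it is smooth in $(\lambda,\rho,P)$ up to $\rho=0$. The critical value is $U(t)+\frac\rho2\nabla U(t)^\top P\nabla U(t)$. Substituting $t=\lambda-\rho P\nabla U(\lambda)+O(\rho^2)$ gives the claim.
\end{proof}

\subsection{Couplings of either sign from positive resistors}

Partition a set of nodes with potentials $z_i$ into \emph{cells}. Let $y$ be a basis of the voltages between nodes of a same cell, and let $\bar z_a$ be the mean potential of cell $a$. The next lemma is a variant of the classical realization of diagonally dominant conductance matrices~\cite{SW}.

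\begin{lemma}\label{lem:resistors}
Let $Z(y)$ be the potential of a set of positive resistors that join every two nodes of a same cell, and no others. There is $\eta>0$ such that, for every sufficiently small quadratic form $B(y)$,
\begin{equation}\label{eq:coupling}
Z(y)+B(y)+\eta\sum_{a<b}(\bar z_a-\bar z_b)^2
\end{equation}
is the potential of a complete graph of positive resistors.
\end{lemma}
\begin{proof}
A quadratic form with Hessian $\Lambda$ that is invariant under uniform shifts of $z$ equals $\frac12\sum_{i<j}(-\Lambda_{ij})(z_i-z_j)^2$. We thus need $\Lambda_{ij}<0$ for all $i\ne j$. Take $B=0$ first. For nodes in distinct cells of sizes $n_a,n_b$, we have $\Lambda_{ij}=-2\eta/(n_an_b)$. For nodes in the same cell, $\Lambda_{ij}<0$ if $\eta$ is small. These strict inequalities persist for small $B$.
\end{proof}

Modulo uniform shifts, $y$ and a basis of the differences $\bar z_a-\bar z_b$ form a coordinate system. The last term of~\eqref{eq:coupling} is positive definite in the latter coordinates and does not involve $y$. It disappears when they are eliminated, and we omit it from now on.

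\section{Singular networks and their order}

\subsection{Networks built from given devices}

A \emph{device} is an $I/V$ characteristic $g$ that is $C^\infty$ near $0$ and has Taylor series
\[
g(y)\sim-\gamma y+\sum_{k\ge2}c_ky^k,\qquad\gamma>0.
\]
Let $h(y)=g(y)+\gamma y$, and let $G$ and $H$ be the primitives of $g$ and $h$ that vanish at $0$. For a list $\g=(g_1,\dots,g_N)$ we write $\gamma_j,c_{j,k},h_j,G_j,H_j$. The devices are \emph{matched} if all $g_j$ equal one device $g$.

A \emph{$\g$-network} is a connected graph, possibly with parallel edges, in which each entry of the list occupies at most one edge, in either orientation. All other edges are positive linear resistors, of any number and any values. As in~\cite{FBS}, the network potential $K(z)$ is the sum of the edge potentials, the nodal currents are $\nabla K(z)$, and the Hessian $L$ of $K$ at the rest state $z=0$ is a signed Laplacian. The network is \emph{singular} if $\corank L=2$.

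We regard $K$ as a function on $\R^n/\R\mathbf 1$, where $n$ is the number of nodes. There the Hessian of a singular network has a one-dimensional kernel $\R v$. The network is \emph{stable} if the rest state is a strict local minimum of $K$ on this quotient.

\subsection{Order of ultrasensitivity}

The \emph{order} of a singular network is the dimension $\mu\in\{2,3,\dots,\infty\}$ of the local algebra of $K$, that is, its Milnor number.

To interpret it, let $e\perp\mathbf 1$ be a pattern of terminal currents with $e^\top v\ne0$, and complete $x=e^\top z$ to linear coordinates $(x,w)$. Since $\{x=0\}$ is a complement of $\R v$, the block $K_{ww}(0)$ is invertible. Near rest, the equations $\nabla K=ue$ reduce to
\begin{equation}\label{eq:terminal}
u=f(x),\qquad f=\widehat K',\qquad\widehat K=K/w.
\end{equation}
This is a Lyapunov-Schmidt reduction~\cite{GS}. By (E3), $f$ vanishes exactly to order $\mu$. Hence $|x|\asymp|u|^{1/\mu}$ if $\mu$ is finite, whatever the terminals and the pattern $e$.

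Our constructions have two terminals, and $x$ is the voltage between them. We call such a network \emph{regular} if the block $L_{CC}$ of the other, central, nodes is invertible. This block is congruent to $K_{ww}(0)$, so~\eqref{eq:terminal} defines the \emph{terminal characteristic} $f$. A regular network is singular exactly when $f'(0)=0$. If $L_{CC}\succ0$, then $\widehat K(x)$ is a strict local minimum of $K(x,\cdot)$. In that case the network is stable whenever the leading term of $f$ is a positive multiple of an odd power.

\begin{remark}[Meaning of stability]
With a grounded capacitor at each node, $K$ is a Lyapunov function. A rest state of finite order is an isolated equilibrium modulo shifts. A stable network of finite order is therefore asymptotically stable modulo shifts, although it is singular.
\end{remark}

The resistors act only through a matrix whose size is bounded by the number of devices.

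\begin{lemma}\label{lem:coordinates}
Every $\g$-network has linear coordinates $(y,w)$, where $y$ consists of at most $N$ device voltages, such that
\begin{equation}\label{eq:K0}
K/w=K_0(y)=\tfrac12y^\top Ay+\sum_{j=1}^NH_j(\ell_j(y)).
\end{equation}
Here $A$ is symmetric and the $\ell_j$ are linear forms with rational coefficients. The same holds with $y$ consisting of a given voltage between two nodes and at most $N$ device voltages.
\end{lemma}
\begin{proof}
The edge voltages are rational linear forms that span the dual of $\R^n/\R\mathbf 1$. Start from the given voltage, if there is one, and add independent device voltages until all device voltages are spanned. This defines $y$ and the device voltages $\ell_j(y)$, with $\ell_j=0$ for an unused device. Complete $y$ to a basis by resistor voltages $w$. Then $w$ enters $K$ only through the quadratic potential of the resistors, and $K_{ww}\succ0$. Eliminating $w$ gives~\eqref{eq:K0}.
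\end{proof}

\section{Limits to ultrasensitivity for generic devices}

A list $\g$ is \emph{generic} if the numbers $c_{j,k}$, $1\le j\le N$, $k\ge2$, are algebraically independent over $\Q$. For $N=1$ this defines a generic device. A random list is almost surely generic if every finite set of these coefficients has a joint density. The next proof uses transcendence degree to count parameters, as is customary in algebraic complexity theory~\cite{BCS}.

\begin{theorem}\label{thm:upper}
Consider a singular $\g$-network of order $\mu$.

1) If $\g$ is generic, then $\mu\le N(N+1)/2+1$.

2) If $\g$ consists of $N$ copies of a generic device, then $\mu\le N^2+N+1$.
\end{theorem}
\begin{proof}
By (E1) and (E3), we may work with $K_0$ in~\eqref{eq:K0}, and $\corank A=1$. Let $\mathbb F$ be the field generated over $\Q$ by the entries of $A$. Since $A$ is symmetric of size at most $N$ and $\det A=0$,
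\begin{equation}\label{eq:trdeg}
\operatorname{trdeg}_\Q\mathbb F\le N(N+1)/2-1.
\end{equation}
After renumbering, $\ker A=\R v$ with $v_1=1$, and $\ell_1(y)=y_1$. The entries of $v$ lie in $\mathbb F$. The matrix obtained by deleting the first row and column of $A$ is invertible. Set $x=y_1$ and eliminate the other coordinates. The resulting curve satisfies
\begin{gather*}
\nabla K_0(y(x))=f(x)\,(1,0,\dots,0)^\top,\\
y(x)\sim xv+\sum_{i\ge2}y^{(i)}x^i,
\end{gather*}
where $f$ vanishes to order $\mu$. Solving degree by degree shows that the entries of $y^{(i)}$ lie in $\mathbb F_i=\mathbb F(c_{j,k}:k\le i)$, where $\mathbb F_1=\mathbb F$. Multiplying by $v^\top$ and using $v^\top A=0$ gives
\begin{equation}\label{eq:fformula}
f(x)=\sum_j\ell_j(v)\,h_j\big(\ell_j(y(x))\big).
\end{equation}
Because $h_j$ has no linear term, the coefficient $f_k$ of $x^k$ involves $y^{(i)}$ only for $i<k$. Thus
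\begin{equation}\label{eq:fk}
f_k-\sum_jc_{j,k}\,\ell_j(v)^{k+1}\in\mathbb F_{k-1}.
\end{equation}
Let $M$ be an integer with $2\le M\le\mu$, so that $f_k=0$ for $2\le k<M$.

1) Since $\ell_1(v)=1$, we can solve~\eqref{eq:fk} for $c_{1,k}$ when $k<M$. By induction, $\mathbb F_{M-1}$ is generated over $\mathbb F$ by the $(N-1)(M-2)$ coefficients $c_{j,k}$ with $j\ne1$ and $k<M$. It contains $N(M-2)$ algebraically independent numbers. Hence $M-2\le\operatorname{trdeg}_\Q\mathbb F$, and~\eqref{eq:trdeg} gives the bound.

2) Now $c_{j,k}=c_k$. For odd $k$, the factor $\sum_j\ell_j(v)^{k+1}$ is at least $1$, so~\eqref{eq:fk} can be solved for $c_k$. Thus $\mathbb F_{M-1}$ is generated over $\mathbb F$ by the $c_k$ with $k<M$ even. The number $\lfloor M/2\rfloor-1$ of odd indices in $[3,M-1]$ is therefore at most $\operatorname{trdeg}_\Q\mathbb F$. By~\eqref{eq:trdeg}, $M\le N(N+1)+1$.
\end{proof}

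\begin{remark}[Two obstructions of low order]\label{rem:obstructions}
Let the devices be matched, but not necessarily generic. If $c_2=0$ and $c_3\ne0$, then~\eqref{eq:fformula} gives $f(x)=c_3\sum_j\ell_j(v)^4x^3+O(x^4)$. Every singular network then has order $3$, however large $N$ is. If $c_3<0$, then
\[
K_0(xv)+K_0(-xv)=\tfrac{c_3}2\sum_j\ell_j(v)^4x^4+O(x^6)
\]
is negative for small $x\ne0$, and no singular network is stable. This explains the assumptions on $c_2$ and $c_3$ below.
\end{remark}

\section{Synthesis of singular networks of nearly maximal order}

To approach Theorem~\ref{thm:upper}, almost every entry of $A$ must control its own Taylor coefficient. The idea of controlling $d$ coefficients with about $\sqrt d$ nonlinear operations is due to Paterson and Stockmeyer~\cite{PS}, in the context of polynomial evaluation. Here an arithmetic gate costs several devices, so simulating their scheme would lose a constant factor. We instead use $O(N^{2/3})$ devices to generate a few signals and place all the others in one weakly nonlinear bank. The bank is arranged so that its own leading contribution can be cancelled using those few signals.

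\subsection{From ridge potentials to networks}

A \emph{ridge potential} is a polynomial
\begin{equation}\label{eq:ridge}
\Phi(x,w)=Q(x,w)+\sum_{a\in I_3}\ell_a^3+\sum_{a\in I_4}\ell_a^4,
\end{equation}
where $x$ is scalar, $Q$ is a quadratic form with $Q_{ww}$ invertible, and the $\ell_a$ are linear forms that, together with $x$, span all linear forms in $(x,w)$. Its \emph{weight} is $|I_3|+2|I_4|$. It is \emph{definite} if $Q_{ww}\succ0$. It is \emph{balanced} if $x\mapsto-x$ fixes $Q$, permutes the list $(\ell_a)_{a\in I_3}$, and sends each $\ell_a$, $a\in I_4$, to $\pm\ell_a$.

For $\nu\in\{1,2\}$ and $d\ge3$, let
\[
J_{\nu,d}=\operatorname{span}\{x^{\nu i}:2/\nu\le i\le d\},
\]
with the Euclidean norm on coefficients. Let $\pi$ denote Taylor truncation at degree $\nu d$. Consider ridge potentials $\Phi_\theta$, indexed by $\theta\in J_{\nu,d}$ with $|\theta|\le r$, that have fixed forms $\ell_a$ and a quadratic part continuous in $\theta$. If $\nu=2$, we require them to be balanced. The family \emph{controls} $J_{\nu,d}$ if, for some $\sigma>0$,
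\begin{equation}\label{eq:control}
\big|\pi(\Phi_\theta/w)-\sigma\theta\big|<\sigma r/2\quad\text{for all }|\theta|\le r.
\end{equation}

Rescaling a nonlinearity to extract a monomial is a familiar approximation technique~\cite{Pin}. Condition~\eqref{eq:control} lets us remove the approximation error exactly.

\begin{lemma}\label{lem:realization}
Let a family of weight at most $N-2$ control $J_{\nu,d}$, and let $c_{j,2}\ne0$ for all $j$. If $\nu=2$, assume that the devices are matched. If $I_4\neq\emptyset$, assume that they are matched and that $c_3>0$. Then, for every $F\in J_{\nu,d}$ without an $x^2$ term, there is a regular two-terminal $\g$-network with $\pi\widehat K=F$. If the family is definite, the network has $L_{CC}\succ0$.
\end{lemma}
\begin{proof}
\emph{Step 1: one variable per ridge.} Introduce variables $t_a$, put $U(t)=\sum_{I_3}t_a^3+\sum_{I_4}t_a^4$, and let
\[
\Phi^\tau_\theta=Q_\theta(x,w)+\tfrac1{2\tau}|t-\ell(x,w)|^2+U(t).
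\]
Its Hessian in $(w,t)$ at the origin is congruent to $(Q_\theta)_{ww}\oplus\tau^{-1}I$. By Lemma~\ref{lem:limits}, $\Phi_\theta^\tau/t\to\Phi_\theta$ as $\tau\downarrow0$. The spanning condition makes $\partial\ell/\partial w$ injective, so the Hessian in $w$ alone is positive definite for small $\tau$. Fix a small $\tau$ and eliminate $w$ first. This gives
\[
\Xi_\theta(x,t)=Q'_\theta(x,t)+U(t),
\]
with $Q'_\theta$ quadratic and continuous in $\theta$. By (E1), $(Q'_\theta)_{tt}$ is invertible, and it is positive definite if the family is definite. By (E1) and (E2), inequality~\eqref{eq:control} holds for $\Xi_\theta/t$.

If $\nu=2$, then $\ell(-x,w)=\Pi\ell(x,w)$, where $\Pi$ permutes the coordinates in $I_3$ and changes some signs in $I_4$. Hence $Q'_\theta(-x,\Pi t)=Q'_\theta(x,t)$.

\emph{Step 2: the network.} Take a cell of two nodes for each $a\in\{0\}\cup I_3\cup I_4$. The nodes of cell $0$ are the terminals. Place one device in each cell of $I_3$, and two oppositely oriented devices in parallel in every other cell. At most $N$ devices are used. The devices of cell $a$ have total potential $-\frac12\tilde\gamma_ay_a^2+\tilde H_a(y_a)$, where $\tilde\gamma_a>0$, $\tilde H_0(y)=O(y^3)$, and
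\begin{align*}
\tilde H_a(y)&=\alpha_ay^3+O(y^4),&\alpha_a&\ne0,&a&\in I_3,\\
\tilde H_a(y)&=\alpha_ay^4+O(y^6),&\alpha_a&=c_3/2>0,&a&\in I_4.
\end{align*}
For $\varepsilon>0$, set $y_0=\varepsilon^{2/5}x$. Set $y_a=(\varepsilon/\alpha_a)^{1/3}t_a$ on $I_3$, with the real cube root, and $y_a=(\varepsilon/\alpha_a)^{1/4}t_a$ on $I_4$. As a quadratic form in $y$, $B=\varepsilon Q'_\theta(x,t)$ has coefficients $O(\varepsilon^{1/5})$. For small $\varepsilon$, Lemma~\ref{lem:resistors} with $Z=\frac12\sum_a\tilde\gamma_ay_a^2$ therefore supplies positive resistors such that
\begin{equation}\label{eq:scaled}
\varepsilon^{-1}K=Q'_\theta(x,t)+\varepsilon^{-1}\sum_a\tilde H_a(y_a).
\end{equation}
The quadratic part of~\eqref{eq:scaled} is $Q'_\theta$. The network is thus regular, and $L_{CC}\succ0$ in the definite case. As $\varepsilon\downarrow0$, the right-hand side tends to $\Xi_\theta$.

\emph{Step 3: exact tuning.} The map
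\[
\psi(\theta)=\pi\big(\varepsilon^{-1}\widehat K(\varepsilon^{2/5}x)\big)
\]
is continuous by (E2). It takes values in $J_{\nu,d}$. This is clear for $\nu=1$. For $\nu=2$, the cells of $I_3$ are identical and the other $\tilde H_a$ are even. Hence~\eqref{eq:scaled} is invariant under $(x,t)\mapsto(-x,\Pi t)$, and $\widehat K$ is even.

For small $\varepsilon$ we have $|\psi(\theta)-\sigma\theta|<\sigma r/2$ on the ball $|\theta|\le r$. Since $F$ has no term of degree below three, $F_\varepsilon(x)=\varepsilon^{-1}F(\varepsilon^{2/5}x)$ is $O(\varepsilon^{1/5})$, so we may also assume $|F_\varepsilon|<\sigma r/2$. Then
\[
\theta\mapsto\theta-\sigma^{-1}\big(\psi(\theta)-F_\varepsilon\big)
\]
maps the ball into itself. By Brouwer's theorem it has a fixed point. There $\psi(\theta)=F_\varepsilon$, which means $\pi\widehat K=F$.
\end{proof}

\subsection{A controlling family of small weight}

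\begin{lemma}\label{lem:family}
Let $m\ge1$ be an integer, $D=m(m+1)/2$, and $\nu\in\{1,2\}$. Then $J_{\nu,D+3}$ is controlled by a family of weight at most $m+213m^{2/3}$. The family can be chosen to be definite, and it can alternatively be chosen with $I_4=\emptyset$.
\end{lemma}
\begin{proof}
\emph{Step 1: an auxiliary graph.} By Bertrand's postulate there is a prime $p_0\in[m^{1/3},2m^{1/3}]$. The incidence graph of points and nonvertical lines in the affine plane of order $p_0$ has $2p_0^2$ vertices and $p_0^3$ edges. It has no $4$-cycle, because two points lie on at most one line; this is the classical construction of~\cite{KST}. Deleting edges gives a simple graph without $4$-cycles, with vertex set $V=\{1,\dots,n\}$, $n\le8m^{2/3}$, and edge set $E$ of size $m$.

For $e=ij\in E$, let $\omega_e=4^i+4^j$. The $D$ sums $\omega_e+\omega_{e'}$, over unordered pairs with repetition, are distinct. Indeed, the digits in base $4$ determine the multiset of the four endpoints. If an endpoint is repeated, this multiset determines the two edges. Otherwise, two different pairings would form a $4$-cycle.

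\emph{Step 2: signals.} A \emph{gate} takes a linear form $\ell$ in $x$ and in the outputs of earlier gates, and introduces a new output variable $q$. Its potential is one of
\begin{align}
(q-\ell^2)^2&=q^2-2q\ell^2+\ell^4,\label{eq:gate1}\\
p(q-\ell^2)&=pq-p\ell^2+q^3+(-q)^3,\label{eq:gate2}
\end{align}
where $p$ is a further new variable. We use~\eqref{eq:gate1} throughout for the definite family, and~\eqref{eq:gate2} throughout for the family with $I_4=\emptyset$. A real multiple of a cube is a cube, and
\[
6p\ell^2=(p+\ell)^3+(p-\ell)^3-2p^3.
\]
Each gate is therefore a quadratic form plus ridges of total weight $5$, whose linear forms span its new variables. The two cancelling cubes in~\eqref{eq:gate2} serve only this last purpose.

Let $\Gamma(x,w)$ be the sum of the gate potentials, where $w$ collects the new variables. Its quadratic part is $\sum q^2$ or $\sum pq$, so $\Gamma_{ww}(0)$ is invertible. The implicit solution $\bar w(x)$ is given by $q=\ell^2$ and $p=0$ at every gate, and $\Gamma/w=0$. We call $w=\bar w(x)$ the \emph{signal curve}.

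A polynomial in $x$ is \emph{available} if it is the value on the signal curve of a linear form in the gate outputs and, when $\nu=1$, in $x$. At most one gate makes $\xi=x^\nu$ available. The polynomials $\chi_l=(1+\xi)^{2^l}-1$ satisfy $\chi_0=\xi$ and $\chi_{l+1}=2\chi_l+\chi_l^2$. Hence $2n$ gates make $\xi^2$ and $\chi_1,\dots,\chi_{2n}$ available. Another $2n$ gates give, for $i\in V$,
\[
s_i=\xi(1+\xi)^{4^i}=\xi+\tfrac14\big[(\xi+\chi_{2i})^2-(\xi-\chi_{2i})^2\big],
\]
and $n$ more give the $s_i^2$. At most $5n+1$ gates are used. Any linear combination of products of two available polynomials is the value of a quadratic form, and so costs no further weight.

\emph{Step 3: inputs of the bank.} For $a\in V\cup E$, let $\lambda_a$ be a linear form as above with value $s_i$ if $a=i$, and $s_i+s_j$ if $a=ij$. On the signal curve,
\[
\sum_a\lambda_a^3=\sum_{i\in V}(1+\deg i)\,s_i\cdot s_i^2+3\sum_{ij\in E}(s_i^2\cdot s_j+s_i\cdot s_j^2).
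\]
This is the value of a quadratic form $C$.

Define the vector $b$ by $b_i=s_i^2$ and $b_{ij}=s_is_j$. On the signal curve, $b=T\lambda^{\circ2}$, where $\lambda^{\circ2}=(\lambda_a^2)_a$ and $T$ is a constant invertible matrix. Moreover,
\[
|b|^2=\sum_{i\in V}s_i^2\cdot s_i^2+\sum_{ij\in E}s_i^2\cdot s_j^2
\]
is also the value of a quadratic form.

Write $\theta\in J_{\nu,D+3}$ as $\theta=\theta_0+\xi^4\theta_1$, where $\theta_0$ and $\theta_1$ are polynomials in $\xi$ with $\deg\theta_0\le3$ and $\deg\theta_1<D$. The polynomial $\theta_0$ is a combination of $x\cdot x$, $\xi\cdot\xi$, and $\xi\cdot\xi^2$. There is thus a quadratic form $R_\theta$, affine in $\theta$, with value $|b|^2+\theta_0$ on the signal curve.

For $e,e'\in E$ we have
\[
b_eb_{e'}=\xi^4(1+\xi)^{\omega_e+\omega_{e'}}.
\]
Any $D$ distinct powers $(1+\xi)^{\omega}$ form a basis of $\R[\xi]/(\xi^D)$. Indeed, $\binom\omega i$ is a polynomial of degree $i$ in $\omega$, so their coefficient matrix is equivalent to a Vandermonde matrix. By Step~1 there is therefore a symmetric matrix $S_\theta$, linear in $\theta$, such that
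\[
b^\top S_\theta b=\xi^4\theta_1+O(\xi^{D+4}).
\]
Choose $r>0$ so that $I-S_\theta\succ0$ for $|\theta|\le r$, and put
\[
P_\theta=\tfrac29T^\top(I-S_\theta)T\succ0.
\]

\emph{Step 4: the bank.} With new variables $t_a$, $a\in V\cup E$, let
\[
\Psi_\theta=\sum_at_a^3+\tfrac1{2\rho}(t-\lambda)^\top P_\theta^{-1}(t-\lambda)-C+\rho R_\theta.
\]
Apply Lemma~\ref{lem:limits}, part 2), with $U=\sum_at_a^3$ and $\nabla U(\lambda)=3\lambda^{\circ2}$. On the signal curve, $U(\lambda)$ cancels $C$, and
\begin{align*}
\Psi_\theta/t&=\rho\big(|b|^2+\theta_0-b^\top(I-S_\theta)b\big)+O(\rho^2)\\
&=\rho\big(\theta+O(\xi^{D+4})\big)+O(\rho^2).
\end{align*}
Fix $\rho>0$ so small that the truncation of this function is within $\rho r/4$ of $\rho\theta$ for all $|\theta|\le r$.

Finally, let $\Phi_\theta=\Gamma+\delta\Psi_\theta$, with $(w,t)$ as the variables to be eliminated. Its Hessian block in $t$ is positive definite, and the Schur complement in $w$ is $\Gamma_{ww}(0)+O(\delta)$. For small $\delta>0$, the Hessian in $(w,t)$ is thus invertible, and it is positive definite with the gates~\eqref{eq:gate1}. Eliminate $t$ and then apply Lemma~\ref{lem:limits}, part 1). For small $\delta$ this gives~\eqref{eq:control} with $\sigma=\delta\rho$.

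The $\Phi_\theta$ are ridge potentials with fixed forms, of weight at most
\[
5(5n+1)+n+m\le m+213m^{2/3}.
\]
If $\nu=2$, the variable $x$ occurs only as the input of the first gate and through a multiple of $x^2$ in $R_\theta$. Changing its sign exchanges two cubes of that gate and, for~\eqref{eq:gate1}, reverses the form in its fourth power. The family is therefore balanced.
\end{proof}

\subsection{Prescribed terminal behaviors and maximal order}

\begin{theorem}\label{thm:synthesis}
There is an absolute constant $C_0$ with the following property. Let $c_{j,2}\ne0$ for $j=1,\dots,N$, let $d\ge2$, and let $\varphi(x)=\sum_{k=2}^d\varphi_kx^k$. Suppose that either

1) $d\le N^2/2-C_0N^{5/3}$, or

2) $d\le N^2-C_0N^{5/3}$, the devices are matched, and $\varphi$ is odd.

\noindent Then there is a regular, singular, two-terminal $\g$-network with
\[
f(x)=\varphi(x)+O(x^{d+1}).
\]
If the devices are matched and $c_3>0$, it can be chosen with $L_{CC}\succ0$.
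\end{theorem}
\begin{proof}
Take $C_0=432$ and $m=\lfloor N-215N^{2/3}\rfloor$. Either hypothesis forces $N^{1/3}>432$. Hence $m\ge N-216N^{2/3}>0$, and
\[
2D\ge m^2\ge N^2-C_0N^{5/3},\qquad m+213m^{2/3}\le N-2.
\]
Let $\nu=1$ in case 1) and $\nu=2$ in case 2). Then $d\le\nu D$, so $F(x)=\int_0^x\varphi$ belongs to $J_{\nu,D+3}$ and has no $x^2$ term. Apply Lemma~\ref{lem:realization} to the family of Lemma~\ref{lem:family}. Use the definite family if the devices are matched and $c_3>0$, and the family with $I_4=\emptyset$ otherwise. The network is singular because $f'(0)=0$.
\end{proof}

Let $\mu_{\max}(\g)$ be the supremum of the orders of all singular $\g$-networks. We can now answer the question of the introduction.

\begin{corollary}\label{cor:main}
1) If $\g$ is generic, then
\[
\tfrac12N^2-O(N^{5/3})\le\mu_{\max}(\g)\le\tfrac12N(N+1)+1.
\]
2) If $\g$ consists of $N$ copies of a generic device, then
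\[
N^2-O(N^{5/3})\le\mu_{\max}(\g)\le N^2+N+1.
\]
The implied constants are absolute. For the lower bounds, genericity can be replaced by $c_{j,2}\ne0$ for all $j$. If also $c_3>0$ in 2), the lower bound is achieved by stable networks.
\end{corollary}
\begin{proof}
The upper bounds are Theorem~\ref{thm:upper}. Genericity implies $c_{j,2}\ne0$. For large $N$, apply Theorem~\ref{thm:synthesis} to $\varphi=x^d$, where $d$ is the largest admissible odd integer. The network has order $d$, and it is stable if $L_{CC}\succ0$.
\end{proof}

When the whole characteristic is prescribed, the device count is sharp without any genericity assumption.

\begin{corollary}\label{cor:count}
Let $g$ be a device with $c_2\ne0$. Let $N(d)$ be the least $N$ such that every $\varphi=\sum_{k=2}^d\varphi_kx^k$ is, up to $O(x^{d+1})$, the characteristic of a regular two-terminal network with at most $N$ copies of $g$. Then $N(d)=(1+o(1))\sqrt{2d}$.
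\end{corollary}
\begin{proof}
Theorem~\ref{thm:synthesis} gives the upper estimate. For the lower one, choose $\varphi_2,\dots,\varphi_d$ algebraically independent over the countable field $\mathbb E=\Q(c_2,c_3,\dots)$. Apply Lemma~\ref{lem:coordinates} with the terminal voltage as a coordinate. By (E1) and (E2), the coefficients of $f$ lie in the field generated over $\mathbb E$ by the entries of a symmetric matrix of size at most $N+1$. Hence $d-1\le(N+1)(N+2)/2$.
\end{proof}

\begin{remark}[Effect of mismatch]
The inequalities in Step~3 of the proof of Lemma~\ref{lem:realization} are strict and involve finitely many Taylor coefficients of the devices. For $\nu=1$, any sufficiently small change in these coefficients can thus be compensated by retuning the resistors, and $L_{CC}\succ0$ is preserved. The additional factor two for matched devices does not survive in this way. By Theorem~\ref{thm:upper}, an arbitrarily small generic mismatch removes it, even if the resistor network is redesigned completely.
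\end{remark}

\section{Exponential order with cubic conductances}

The upper bounds of Theorem~\ref{thm:upper} fail for the cubic characteristic used in models of excitable circuits~\cite{NAY}. We obtain high order from repeated squaring, a mechanism known from bar chains and polynomial singularities~\cite{TL,Shu}. What makes it available here is that a triangle of identical cubic devices, with suitable resistors, has a potential that is exactly a perfect square.

\begin{theorem}\label{thm:cubic}
Let $g(y)=-\gamma y+c_2y^2+c_3y^3$, with $\gamma,c_3>0$ and $c_2\ne0$. Let $M$ be a positive integer with $9M^2\gamma c_3>c_2^2$.

1) For every $n\ge1$ there is a stable, regular, singular two-terminal network with $6Mn$ copies of $g$ whose order is $2^{n+1}-1$.

2) If a singular network with $N$ copies of $g$ has finite order $\mu$, then $\mu\le3^N$.

\noindent The largest finite order is thus $2^{\Theta(N)}$, with constants depending on $g$.
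\end{theorem}
\begin{proof}
1) Consider a triangle whose side voltages satisfy $y_1+y_2+y_3=0$. Put $2M$ devices in parallel on each side. On the three sides, orient respectively $M+1$, $M-1$, and $M$ of them along the side, and the others against it. Let
\[
p=y_1-y_2,\qquad q=y_1^2+y_1y_2+y_2^2=\tfrac14(p^2+3y_3^2).
\]
Then $\sum_ly_l^4=2q^2$ and $y_1^3-y_2^3=pq$. The total device potential is therefore
\[
-M\gamma\sum_ly_l^2+\tfrac23c_2\,pq+Mc_3q^2=Mc_3(q+\kappa p)^2-Z,
\]
where $\kappa=c_2/(3Mc_3)\ne0$ and
\[
Z=M\gamma\sum_ly_l^2+\frac{c_2^2}{9Mc_3}\,p^2.
\]
Since $p^2=2y_1^2+2y_2^2-y_3^2$, the assumption on $M$ makes $Z$ the potential of three positive resistors on the sides.

Take $n$ such triangles as cells. Write $p_i,q_i$ for the variables of triangle $i$, and $x_i$ for its third voltage. The terminal voltage is $x=x_1$. For small $\delta>0$, Lemma~\ref{lem:resistors} gives a network with
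\[
K=Mc_3\sum_{i=1}^n\alpha_i^2+\delta\sum_{i=1}^{n-1}\beta_i^2+\delta p_n^2,
\]
where $\alpha_i=q_i+\kappa p_i$ and $\beta_i=p_i-x_{i+1}$. The linear parts of $x,\alpha,\beta$ are independent. These functions are thus local coordinates, and $L_{CC}\succ0$.

On the curve $\alpha=\beta=0$ we have
\[
p_i=-\tfrac3{4\kappa}x_i^2+O(x_i^4),\qquad x_{i+1}=p_i.
\]
Hence $|p_n(x,0,0)|\asymp|x|^{2^n}$. Moreover, $p_n(x,\alpha,\beta)-p_n(x,0,0)=O(|\alpha|+|\beta|)$, so that near rest
\[
K\asymp|\alpha|^2+|\beta|^2+|x|^{2^{n+1}}.
\]
The network is stable. Minimizing over $(\alpha,\beta)$ gives $\widehat K(x)\asymp|x|^{2^{n+1}}$, so the order is $2^{n+1}-1$.

2) In~\eqref{eq:K0}, $\nabla K_0=0$ is a square system of at most $N$ polynomial equations of degree at most three. If $\mu$ is finite, the origin is an isolated complex zero of multiplicity $\mu$. By B\'ezout's theorem, this multiplicity is at most the product of the degrees.
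\end{proof}

\begin{remark}[Cubic truncation]
A generic device with $c_3>0$ supports order at most $N^2+N+1$, whereas its Taylor polynomial of degree three supports exponential order. A cubic device model can therefore greatly overstate the ultrasensitivity that a large network can reach.
\end{remark}

\section{Example}

Consider the saturating conductance of~\cite{FBS} with unit gain. Writing $b=\tanh\beta$ for its bias $\beta$, we have
\[
g(y)=-\frac{\tanh(y-\beta)+b}{1-b^2}=-\frac{\tanh y}{1-b\tanh y}.
\]
Thus $\gamma=1$ and
\begin{align*}
c_2&=-b,&c_3&=\tfrac13-b^2,\\
c_4&=\tfrac23b-b^3,&c_5&=-\tfrac2{15}+b^2-b^4.
\end{align*}
For networks of $N$ copies, Remark~\ref{rem:obstructions} and Corollary~\ref{cor:main} distinguish three regimes. If $\beta=0$, every singular network has order $3$. If $0<b^2<1/3$, there are stable singular networks of order at least $N^2-O(N^{5/3})$. If $b^2>1/3$, the same orders occur, but no singular network is stable. The value $\beta=0.5$ used in~\cite{FBS} lies in the middle regime.

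In that regime, two devices already improve on the order $2$ of a single one. Connect a device in parallel with a unit resistor, and the pair in series with a resistance $R$. The current through this branch at voltage $x$ solves $I=h(x-RI)$. By Lagrange inversion,
\[
I(x)=h-\tfrac R2(h^2)'+\tfrac{R^2}6(h^3)''-\tfrac{R^3}{24}(h^4)'''+O(x^6).
\]
Connect two such branches in parallel with opposite orientations. Then $L_{CC}$ is $R^{-1}$ times the identity, and $f(x)=I(x)-I(-x)=2I_3x^3+2I_5x^5+O(x^7)$, where
\begin{align*}
I_3&=c_3-2Rc_2^2,\\
I_5&=c_5-3R(2c_2c_4+c_3^2)+21R^2c_2^2c_3-14R^3c_2^4.
\end{align*}
The choice $R=c_3/(2c_2^2)>0$ gives
\[
f(x)=\Big(\frac4{27b^2}-\frac4{15}\Big)x^5+O(x^7).
\]
The coefficient is positive, so this network with four nodes is stable and has order $5$. For $\beta=0.5$, we find $R\approx0.280$ and $u\approx0.427\,x^5$.

\section{Conclusions and perspectives}

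For generic devices, the largest order of ultrasensitivity is asymptotically $N^2/2$, the number of parameters through which a resistor network can act on $N$ devices. Identical copies of a generic device reach twice this value, because a symmetry cancels every second coefficient at negligible cost. Exact algebraic identities, such as the one satisfied by asymmetric Nagumo cubics, can raise the order from quadratic to exponential.

Several questions remain. For the saturating conductance with $\beta\ne0$ we have proved only the lower bound, since this device is not generic, and we do not know whether its largest order is quadratic. The error term $O(N^{5/3})$ and its large constant have not been optimized. Finally, the results are local. They give no estimate of the voltage range on which the power law holds, or of the precision required of the resistors. Relating the attainable order to these two quantities is the natural next step toward circuit design.

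\begin{thebibliography}{99}

\bibitem{DB} F.~D\"orfler and F.~Bullo, ``Kron reduction of graphs with applications to electrical networks,'' \emph{IEEE Trans. Circuits Syst. I}, vol.~60, 2013.

\bibitem{SBH} A.~van der Schaft, B.~Besselink, and A.-M.~Huijzer, ``Kron reduction of nonlinear networks,'' \emph{IEEE Control Syst. Lett.}, vol.~8, 2024.

\bibitem{FBS} A.~Franci, B.~Besselink, and A.~van der Schaft, ``Singular networks and ultrasensitive terminal behaviors,'' arXiv:2504.07628, 2025.

\bibitem{GNR} S.~von der Gracht, E.~Nijholt, and B.~Rink, ``Amplified steady state bifurcations in feedforward networks,'' arXiv:2105.02547, 2021.

\bibitem{TL} T.~Tarnai and A.~Lengyel, ``A remarkable structure of Leonardo and a higher-order infinitesimal mechanism,'' \emph{J. Mech. Mater. Struct.}, vol.~6, 2011.

\bibitem{Shu} E.~Shustin, ``Analytic order of singular and critical points,'' arXiv:math/0209043, 2002.

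\bibitem{CC} L.~O.~Chua and D.~J.~Curtin, ``Synthesis of reciprocal piecewise-linear $n$-port resistors,'' Memorandum UCB/ERL M78/84, University of California, Berkeley, 1978.

\bibitem{SM} B.~Scellier and S.~Mishra, ``A universal approximation theorem for nonlinear resistive networks,'' arXiv:2312.15063.

\bibitem{SW} P.~Slepian and L.~Weinberg, ``Synthesis applications of paramount and dominant matrices,'' \emph{Proc. Nat. Electronics Conf.}, vol.~14, 1958.

\bibitem{GS} M.~Golubitsky and D.~G.~Schaeffer, \emph{Singularities and Groups in Bifurcation Theory}, vol.~I. Springer, 1985.

\bibitem{BCS} P.~B\"urgisser, M.~Clausen, and M.~A.~Shokrollahi, \emph{Algebraic Complexity Theory}. Springer, 1997.

\bibitem{PS} M.~S.~Paterson and L.~J.~Stockmeyer, ``On the number of nonscalar multiplications necessary to evaluate polynomials,'' \emph{SIAM J. Comput.}, vol.~2, 1973.

\bibitem{Pin} A.~Pinkus, ``Approximation theory of the MLP model in neural networks,'' \emph{Acta Numerica}, vol.~8, 1999.

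\bibitem{KST} T.~K\H{o}v\'ari, V.~T.~S\'os, and P.~Tur\'an, ``On a problem of K.~Zarankiewicz,'' \emph{Colloq. Math.}, vol.~3, 1954.

\bibitem{NAY} J.~Nagumo, S.~Arimoto, and S.~Yoshizawa, ``An active pulse transmission line simulating nerve axon,'' \emph{Proc. IRE}, vol.~50, 1962.

\end{thebibliography}

\end{document}
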